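# A METHOD FOR REVERSE CONVEX PROGRAMS WITH NOISY CONSTRAINTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the reverse convex program

$$\text{(P)}\qquad \text{Minimize } f(x)=\langle c,x\rangle$$

subject to

$$x\in D=\{x\in B: h_i(x)\le 0,\ i=1,\dots,m\},\qquad g(x)\le 0 .$$

Here $n\ge2$, $B$ is the closed Euclidean unit ball of $R^n$, and $h_1,\dots,h_m,-g$ are finite convex functions, not necessarily smooth. Let $f^*$ be the optimal value, equal to $+\infty$ if (P) is infeasible. Following Nghia and Hieu [11], call $x$ an *$(\varepsilon,\theta)$-solution* if

$$x\in D,\qquad g(x)\le\theta,\qquad f(x)\le f^*+\varepsilon .$$

The main theorem of [11] (Theorem 4) states that an outer approximation algorithm finds such a point in finitely many iterations. It requires exact values of $g$ and exact projections onto $D$, and it states no bound on the number of iterations. We show that such a point can be found even when every constraint is observed with random noise. For fixed dimension and fixed noise levels, we also determine the number of observations needed, up to logarithmic factors.

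Our assumptions are as follows.

**(A1)** $\|c\|=1$, and the subgradients of $h_i$ and $-g$ at points of $5nB$ have norm at most 1.

**(A2)** $h_i(0)\le -r$ for all $i$, with a known $r\in(0,1/4]$.

**(A3)** A *call* chooses one function $\psi\in\{h_1,\dots,h_m,-g\}$ and one point $x\in5nB$. It returns a pair $(V,G)$ whose law, given the past, depends only on $(\psi,x)$, and

$$EV=\psi(x),\quad EG=\psi'(x)\in\partial\psi(x),\quad E|V-\psi(x)|^2\le\sigma^2,\quad E\|G-\psi'(x)\|^2\le\sigma^2 .$$

The known noise level $\sigma$ is $\sigma_h$ for the $h_i$ and $\sigma_g$ for $-g$.

Given a Slater point, its margin, and bounds for the diameter and the Lipschitz constants, (A1) and (A2) are obtained by translation and scaling. Put $a_+=\max\{a,0\}$ and

$$T=m\,\theta^{-(n-1)/2}+\Big(\sigma_g^2+\frac{m\sigma_h^2}{r^2}\Big)\theta^{-2-(n-3)_+/2}+\frac{m\sigma_h^2}{r^2}\,\varepsilon^{-2}\theta^{-(n-4)_+/2}. \tag{1}$$

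Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $O$ depend only on $n$. The symbol $\tilde O$ also hides a power of $\log(m/(r\varepsilon\theta p))$, where $p$ is the permitted probability of failure.

**THEOREM 1.** *Assume (A1)–(A3), and let $0<\varepsilon\le1$, $0<\theta\le1/10$, $0<p\le1/3$.*

*(a) Suppose that each of $\sigma_g,\sigma_h$ is either zero or at least $\theta^{1/4}$. The Main Algorithm of Section 5 stops after $\tilde O(T)$ calls. With probability at least $1-p$ it returns an $(\varepsilon,\theta)$-solution or correctly reports that (P) is infeasible. If $\sigma_g=\sigma_h=0$, it never errs.*

*(b) Let $\sigma_g,\sigma_h\ge0$ be arbitrary. Suppose that an algorithm, possibly randomized, makes at most $T'$ calls and returns an $(\varepsilon,\theta)$-solution with probability at least $2/3$ on every feasible instance. Then $T'\gtrsim T$.*

The restriction in (a) holds for any fixed noise levels once $\theta$ is small. We count calls only. The remaining work consists of finite computations with explicit polytopes and ellipsoids.

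To read (1), fix $m,r$ and positive noise levels. For $n\ge3$ and $\varepsilon=\theta$, the number of calls is $\theta^{-(n+1)/2}$ up to logarithms. Averaging noisy values at each of $\theta^{-(n-1)/2}$ trial points would cost $\theta^{-(n+3)/2}$. The two tolerances also behave differently: for $n\ge4$, one may reduce $\varepsilon$ to $\theta^{5/4}$ without changing the order of $T$.

Outer approximation for (P) goes back to Tuy [14] and to [11]. Bigi, Frangioni and Zhang [4] proved convergence of such methods when the optimality test is solved approximately. For DC minimization with exact data, Pirani and Ulus [13] obtained a rate for polyhedral underestimators. Pirani [12] bounded the number of cuts by $O(\varepsilon^{-d/2})$ when the approximated component is smooth and curved in $d$ directions.

The exponent in the first term of (1) is the classical one for approximating convex bodies [5], [6]. Bachoc, Cesari and Gerchinovitz [3] showed that it also governs the approximation of nondegenerate level sets of smooth convex functions from exact values. We claim no novelty for that exponent. Our contribution is the noisy case, for which we know of no earlier matching bounds. Borrowed techniques are credited where they are used.

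Section 2 reduces (P) to the approximation of convex sets by polytopes. Section 3 shows how to share observations among many trial points. Section 4 describes the approximation procedure, and Section 5 assembles the algorithm. The examples of Section 6 prove the lower bound.

## 2. GENERAL SCHEME

As in [11], we bisect the range of the objective. The additional observation is that the accuracy $\varepsilon$ is needed only on hyperplane sections of $D$.

Set $\Delta=\theta/8$. Suppose that we have polytopes $P,Q$, and can obtain a polytope $P_\alpha$ for any given $\alpha$, such that

$$P\subset D\subset P+2\Delta B, \tag{2}$$

$$P_\alpha\subset D\cap\{f\le\alpha+\varepsilon/2\},\qquad D\cap\{f=\alpha\}\subset P_\alpha+2\Delta B, \tag{3}$$

$$Q\subset\{x\in2B:g(x)\ge6\Delta\},\qquad \{x\in B:g(x)\ge\theta\}\subset Q+\Delta B. \tag{4}$$

The polytopes $Q$ and $P_\alpha$ may be empty, and $\operatorname{dist}(x,\emptyset)=+\infty$. The *test at level $\alpha$* seeks a point

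$$x\in(P\cap\{f\le\alpha\})\cup P_\alpha\quad\text{with}\quad \operatorname{dist}(x,Q)>\Delta .$$

By convexity of the distance, it suffices to inspect the vertices of these two polytopes.

**General scheme.**

*Initialization.* Perform the test at level 1. If it fails, report infeasibility. Otherwise record the point found and set $\ell=-1$, $\beta=1$.

*Iteration.* If $\beta-\ell\le\varepsilon/2$, return the last recorded point. Otherwise perform the test at $\alpha=(\ell+\beta)/2$.

(i) If it fails, set $\ell=\alpha$.

(ii) If it succeeds, record the point found and set $\beta=\alpha$.

**THEOREM 2.** *Under (A1) and (2)–(4), the scheme performs at most $1+\lceil\log_2(4/\varepsilon)\rceil$ tests. It returns an $(\varepsilon,\theta)$-solution or correctly reports infeasibility.*

The proof rests on two properties of the test.

**LEMMA 1.** *A point found at level $\alpha$ satisfies $x\in D$, $g(x)<\theta$ and $f(x)\le\alpha+\varepsilon/2$. If $\alpha\ge f^*$, the test succeeds.*

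*Proof.* The first assertion is immediate from (2)–(4). For the second, let $x^*$ be optimal and choose $x'\in P$ within $2\Delta$ of $x^*$. If $f(x')\le\alpha$, put $x=x'$. Otherwise the segment $[x^*,x']$ contains a point of $D\cap\{f=\alpha\}$, and we take $x\in P_\alpha$ within $2\Delta$ of that point. In both cases $\|x-x^*\|\le4\Delta$, so $g(x)\le4\Delta$. By (4) and (A1), $\operatorname{dist}(x,Q)\ge2\Delta$. □

*Proof of Theorem 2.* A feasible problem has $f^*\le1$, so a report of infeasibility is correct. By Lemma 1 we always have $\ell\le f^*$, and the recorded point satisfies $f(x)\le\beta+\varepsilon/2$. Each iteration halves $\beta-\ell$. At termination $f(x)\le\ell+\varepsilon\le f^*+\varepsilon$. □

## 3. EVALUATING A CONVEX FUNCTION AT MANY POINTS

An estimator with mean square error at most $a^2/4$ has error at most $a$ with probability at least $3/4$. The median of $O(\log(1/p'))$ independent copies raises this probability to $1-p'$ (see [10]). We apply this device to every scalar estimate, and estimate vectors coordinatewise. Thus one value or subgradient can be estimated within $a$ by $\tilde O(1+\sigma^2/a^2)$ calls.

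*In Sections 3 and 4 we argue on the event that all estimates have their prescribed accuracy.* Its probability is bounded in Section 5.

Let $1\le k\le n$, and let $B^k$ be the unit ball of $R^k$. Fix parameters satisfying

$$0<\eta\le\Delta\le\tfrac12,\qquad \sigma=0\ \text{ or }\ \sigma^2\ge\sqrt\Delta, \tag{5}$$

and put

$$W=\Delta^{-(k-1)/2}+\sigma^2\eta^{-2}\Delta^{-(k-3)_+/2}.$$

In these two sections $\tilde O$ also hides powers of $\log(1/\eta)$.

A set is *$s$-separated* if its mutual distances exceed $s$. Call $X\subset B^k$ *thin* if, for every $0<s\le2$, each $s$-separated subset of $X$ has $O(s^{1-k})$ points.

The next lemma obtains values by integrating noisy subgradients along a chain of nested nets. That derivative data can improve nonparametric rates was shown by Hall and Yatchew [9]. Stochastic derivatives are integrated along segments in [1].

**LEMMA 2.** *Let $\psi$ be convex, with subgradients of norm $O(1)$ and noise level $O(\sigma)$ on $B^k$. Let $X$ be thin with $|X|\lesssim\Delta^{-(k-1)/2}$, and let $\kappa\in(0,1]$ depend only on $n$. Then all values $\psi(x)$, $x\in X$, can be estimated within $\kappa\eta$ by $\tilde O(W)$ calls in total.*

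*Proof.* If $\sigma=0$, make one call at each point. Otherwise put $s_j=2^{1-j}$ and choose $X_0\subset X_1\subset\dots\subset X_J$, where $X_j$ is a maximal $s_j$-separated subset of $X$. Take $J=O(\log(1/\eta))$ so large that $\psi$ varies by at most $\kappa\eta/2$ over a distance $s_J$.

The set $X_0$ is a single point. Join each point of $X_j\setminus X_{j-1}$ to a point of $X_{j-1}$ at distance at most $2s_j$. This gives a tree of depth at most $J$, and every point of $X$ lies within $s_J$ of a node. It therefore suffices to estimate the value at the root, and the increment along each edge, within $\eta'=\kappa\eta/(2J+2)$. The root costs $\tilde O(1+\sigma^2/\eta^2)$ calls.

For an edge $[a,b]$ at level $j$, the function

$$t\mapsto\langle\psi'(a+t(b-a)),b-a\rangle,\qquad 0\le t\le1,$$

is nondecreasing, has absolute value $O(s_j)$, and has integral $\psi(b)-\psi(a)$. Form its Riemann sum at $N$ equally spaced nodes, replacing each subgradient by one observation. The bias is $O(s_j/N)$ by monotonicity, and the variance is $O(\sigma^2s_j^2/N)$. Hence the edge costs

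$$\tilde O\big(1+s_j/\eta+\sigma^2s_j^2/\eta^2\big)$$

calls. We have $|X_j|\lesssim\min\{s_j^{1-k},\Delta^{(1-k)/2}\}$. Distinguishing $s_j\ge\sqrt\Delta$ from $s_j<\sqrt\Delta$ gives

$$|X_j|s_j^2\lesssim\Delta^{-(k-3)_+/2},\qquad |X_j|s_j\lesssim\Delta^{-(k-2)_+/2}\le\Delta^{-1/2}\Delta^{-(k-3)_+/2}.$$

By (5), $\Delta^{-1/2}/\eta\le\sigma^2/\eta^2$. So each level costs $\tilde O(W)$ calls, and there are $J$ levels. □

Our trial points will come from simultaneous bisection along many rays. Such points form thin sets.

**LEMMA 3.** *Let $M\subset B^k$ be a convex body and $0<d\le1$. The set of points $x\in B^k$ with $\operatorname{dist}(x,\partial M)\le d$ and $\|x\|\in\{d,2d,3d,\dots\}$ is thin, with a constant independent of $M$ and $d$.*

*Proof.* Consider the part of the boundary of any convex body that lies in a ball of radius $a$. For $s\le2a$, an $s$-separated subset of this part has $O((a/s)^{k-1})$ points. Indeed, the projection onto the intersection of the body with the ball is nonexpansive, and the image of the bounding sphere contains this part.

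If $s\ge d$, our set is therefore covered by $O(s^{1-k})$ balls of radius $2s$. Each contains $O(1)$ points of an $s$-separated set.

If $s<d$, cover our set by $O(d^{1-k})$ balls of radius $2d$. Each meets at most five of the spheres $\|x\|=jd$. Within one ball, each such sphere contributes $O((d/s)^{k-1})$ separated points. The total is again $O(s^{1-k})$. □

## 4. AN INNER APPROXIMATION PROCEDURE

Let $H\subset R^n$ be an affine subspace of dimension $k\ge1$. Let $\psi_1,\dots,\psi_m$ be convex functions satisfying the subgradient bound in (A1), observed as in (A3) with noise level $\sigma$. Assume (5), and put

$$\psi_0(x)=\|x\|-1,\qquad K_s=\{x\in H:\psi_i(x)\le s,\ i=0,\dots,m\}.$$

We seek a polytope $S$ such that

$$S\subset K_{2\eta},\qquad K_0\subset S+\Delta B. \tag{6}$$

No Slater condition is assumed here, since neither the sections of $D$ nor the set $\{g\ge\theta\}$ need satisfy one. The procedure creates its own margin by adding the gauge of the current polytope to the constraints. We write $\gamma_A$ for the gauge of a convex body $A$ with $0\in\operatorname{int}A$.

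Put $\rho=1/(2k^{3/2})$, $R=1+1/\rho$ and $U=[-2R,2R]^k$. The constant $\kappa\in(0,\rho/16]$ is fixed in Lemma 7.

**PROCEDURE A.**

*Initialization.* Apply Lemma 4. If it shows that $K_0=\emptyset$, return $S=\emptyset$. Otherwise it supplies an ellipsoid $E$. Use its centre and principal semi-axes as a coordinate system on $H$, so that $E=B^k$. Let $S$ be the convex hull of the points $\pm e_i/(2k)$, where $e_i$ are the coordinate vectors. Set $\delta=1/\rho$.

*Step.* If $\delta\le\Delta/4$, return $S$. Otherwise put $\tau=\kappa\delta$ and proceed as follows.

i) In the new coordinates, define

$$\varphi_i=\frac\delta\eta(\psi_i-2\eta)+\gamma_S-1\quad(0\le i\le m),\qquad \varphi_{m+1}(x)=\|x\|-1,$$

and let $\varphi=\max_i\varphi_i$ and $M=\{\varphi\le0\}$.

ii) Choose a $\sqrt\tau$-net $Y$ of the sphere $\|y\|=R$ with $|Y|\lesssim\tau^{-(k-1)/2}$. Set $U_y=U$ for each $y\in Y$.

iii) Perform $N_0$ rounds, where $N_0$ is the least integer with $(1-1/e)^{N_0}<\tau^k$. In each round, apply Lemma 6 simultaneously to the centroids $v$ of all the $U_y$, obtaining a vector $q$ and a point $w$ for each. Replace $U_y$ by

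$$U_y\cap\{x:\langle q+v-y,\,x-v\rangle\le0\}.$$

iv) Replace $S$ by the convex hull of $S$ and all the points $w$. Halve $\delta$ and repeat the Step.

The net on a surrounding sphere follows [5], [6]. Part iii) is the centre of gravity method (see [10]), run with inexact cuts.

**LEMMA 4.** *With $\tilde O(m(1+\sigma^2/\eta^2))$ calls one can either establish that $K_0=\emptyset$, or find an ellipsoid $E\subset H$ containing $K_\eta$ whose centre $o$ and principal semi-axes $a_1,\dots,a_k$ satisfy $o\pm a_i/(2k)\in K_{2\eta}$.*

*Proof.* We use the shallow cut lemma [7, Section 3.3]. For a unit vector $a$, the set $B^k\cap\{\langle a,x\rangle\le1/(2k)\}$ lies in an explicitly computable ellipsoid of volume at most $c_k\operatorname{vol}B^k$, where $c_k<1$.

Start with the ball in $H$ of radius 2 about the point of $H$ nearest the origin. Given $E\supset K_\eta$, examine each of the $2k$ points $x=o\pm a_i/(2k)$.

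If $x\notin2B$, put $\xi=x$. Otherwise estimate all $\psi_j(x)$ within $\eta/4$. If no estimate exceeds $7\eta/4$, accept $x$, which then lies in $K_{2\eta}$. If the estimate of some $\psi_j(x)$ exceeds $7\eta/4$, let $\xi$ estimate $\psi_j'(x)$ within $\eta/16$.

For a point that is not accepted, $\langle\xi,y-x\rangle<0$ for all $y\in K_\eta$. This is clear when $x\notin2B$. In the other case the inner product is at most $\eta-3\eta/2+4\eta/16<0$.

If all the points are accepted, stop. Otherwise take one such $\xi$. If it is orthogonal to $H$, then $K_\eta=\emptyset$. If not, the shallow cut lemma gives a new ellipsoid containing $K_\eta$, with volume smaller by the factor $c_k$.

When $K_0\ne\emptyset$, the set $K_\eta$ contains a $k$-dimensional ball of radius $\eta$. So after $O(\log(1/\eta))$ cuts we may conclude that $K_0=\emptyset$. □

Since $K_{2\eta}\subset2B$, we have $o\in2B$ and $\|a_i\|\le4k$, whence $E\subset5nB$. Calls in $E$ are therefore permitted. The change of coordinates multiplies the subgradient bound and the noise level by at most $4n$.

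We shall prove that, at the start of every Step,

$$\rho B^k\subset S\subset B^k\cap K_{2\eta},\qquad K_\eta\subset B^k\cap(1+\delta)S. \tag{7}$$

This holds initially, because the first $S$ has inradius $\rho$.

**LEMMA 5.** *If (7) holds, then $\varphi(0)\le-1$ and $S\cup K_\eta\subset M\subset B^k\cap K_{2\eta}$.*

*Proof.* Let $0\le i\le m$. On $S$ we have $\psi_i\le2\eta$ and $\gamma_S\le1$. Thus $S\subset M$ and $\varphi(0)\le-1$. On $K_\eta$ we have $\varphi_i\le-\delta+\delta=0$, so $K_\eta\subset M$.

Now let $x\in M$. Clearly $x\in B^k$. If $\gamma_S(x)\le1$, then $x\in S\subset K_{2\eta}$. Otherwise $\varphi_i(x)\le0$ forces $\psi_i(x)<2\eta$. □

Write $\gamma=\gamma_M$. By Lemma 5, $\|x\|\le\gamma(x)\le\|x\|/\rho$.

**LEMMA 6.** *Assume (7). Given at most $|Y|$ points $v\in U$, a total of $\tilde O(mW)$ calls suffices to find, for each $v$, a vector $q$ and a point $w\in M$ such that*

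$$\gamma(x)\ge\gamma(v)+\langle q,x-v\rangle-C\tau-C\sqrt\tau\,\|x-v\|\qquad(x\in U). \tag{8}$$

*If $v\ne0$, then $w$ is a positive multiple of $v$ and $\gamma(w)\ge1-9\tau$. The constant in (8) does not depend on $\kappa$.*

*Proof.* For $v=0$ take $q=w=0$. For all other $v$, bisect the segments $[0,v/\|v\|]$ simultaneously. On each segment, $\varphi$ is negative before the boundary of $M$ and positive beyond it.

In round $j$, estimate every $\varphi_i$ within $\tau$ at all current midpoints. If the largest estimate at a midpoint lies in $[-2\tau,2\tau]$, stop on that ray and call the midpoint $z$. Otherwise the largest estimate has the sign of $\varphi$, and we keep the half containing the boundary point.

The midpoints of round $j$ lie within $2^{-j}$ of $\partial M$, and their norms are multiples of $2^{-j}$. By Lemma 3 they form a thin set. There are $O(\Delta^{-(k-1)/2})$ of them, since $\delta>\Delta/4$. Accuracy $\tau$ for $\varphi_i$ means accuracy $\kappa\eta$ for $\psi_i$, so by Lemma 2 a round costs $\tilde O(mW)$ calls. The function $\varphi$ has Lipschitz constant $O(1/\eta)$ on $B^k$, and $\tau\gtrsim\eta$. Hence all rays stop within $O(\log(1/\eta))$ rounds.

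At a stopping point $z$, let $i$ be the index of the largest estimate. Then

$$\varphi(z)\le3\tau,\qquad |\varphi_i(z)|\le3\tau .$$

Since $\varphi(0)\le-1$, convexity gives $w:=z/(1+3\tau)\in M$.

Let $\xi$ be a subgradient of $\varphi_i$ at $z$. For $i=0$ or $m+1$ it is known exactly. Otherwise take it to be $(\delta/\eta)\psi_i'(z)$ plus a known subgradient of $\gamma_S$. As $\tau\le1/16$,

$$\langle\xi,z\rangle\ge\varphi_i(z)-\varphi_i(0)\ge\tfrac12,\qquad \langle\xi,x-z\rangle\le3\tau\quad(x\in M).$$

Hence $q_0=\xi/\langle\xi,z\rangle$ satisfies $\langle q_0,z\rangle=1$ and

$$\langle q_0,x\rangle\le(1+6\tau)\gamma(x)\quad\text{for all }x.$$

In particular $\|q_0\|\le2/\rho$ and $(1+6\tau)^{-1}\le\gamma(z)\le1+3\tau$. It follows that $\gamma(w)\ge1-9\tau$ and

$$\langle q_0,v\rangle=\gamma(v)/\gamma(z)\ge(1-3\tau)\gamma(v).$$

Since $\gamma$ is $O(1)$ on $U$, the last two displays give

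$$\gamma(x)\ge\gamma(v)+\langle q_0,x-v\rangle-C\tau\qquad(x\in U).$$

Finally, compute an estimate $\hat\xi$ within $\sqrt\tau$ of $\xi$, and put $q=\hat\xi/\langle\hat\xi,z\rangle$. The vector $\zeta=(\hat\xi-\xi)/\langle\xi,z\rangle$ has norm at most $2\sqrt\tau\le1/2$, and

$$q-q_0=\frac{\zeta-\langle\zeta,z\rangle q_0}{1+\langle\zeta,z\rangle}.$$

Thus $\|q-q_0\|\le C\sqrt\tau$, which proves (8). Each $\hat\xi$ costs $\tilde O(1+\sigma^2\delta/\eta^2)$ calls. Because $\Delta/4<\delta\le1/\rho$,

$$|Y|(1+\sigma^2\delta/\eta^2)\lesssim\delta^{(1-k)/2}+\sigma^2\eta^{-2}\delta^{(3-k)/2}\lesssim W.\qquad\square$$

**LEMMA 7.** *If $\kappa$ is small enough, depending only on $n$, each Step preserves (7).*

*Proof.* Let $S'$ be the new polytope. Then $S\subset S'\subset M$. By Lemma 5 it remains to show that $M\subset(1+\delta/2)S'$. The constants below do not depend on $\kappa$.

Take any vector $a$ with $\max_{x\in M}\langle a,x\rangle=1$. Then $\|a\|\le1/\rho$ and $\langle a,x\rangle\le\gamma(x)$ for all $x$, with equality on the ray through a maximizer. Choose $u$ on this ray with $\|u+a\|=R$. Then $1\le\|u\|\le2R$, so $u\in U$. Choose $y\in Y$ with $\|u+a-y\|\le\sqrt\tau$, and put

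$$\Phi(x)=\gamma(x)+\tfrac12\|x-y\|^2 .$$

The quadratic term absorbs the last error in (8). Thus each centroid $v$ of the run belonging to $y$ satisfies

$$\Phi(x)\ge\Phi(v)+\langle q+v-y,x-v\rangle-C\tau\qquad(x\in U). \tag{9}$$

We claim that one of these centroids has $\Phi(v)\le\Phi(u)+C\tau$. If some $q+v-y$ vanishes, this follows from (9). Otherwise we use Grünbaum's theorem [8]: a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The final $U_y$ therefore has volume less than $\tau^k\operatorname{vol}U$. So some point $x$ of $(1-\tau)u+\tau U$ was removed in some round. In that round, (9) and the Lipschitz continuity of $\Phi$ on $U$ give

$$\Phi(v)\le\Phi(x)+C\tau\le\Phi(u)+C'\tau ,$$

proving the claim.

Since $\gamma(u)=\langle a,u\rangle$, we have the identity

$$\Phi(v)-\Phi(u)=\gamma(v)-\langle a,v\rangle+\langle u+a-y,v-u\rangle+\tfrac12\|v-u\|^2 .$$

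The last inner product is at least $-\tau-\frac14\|v-u\|^2$. Hence, for the centroid just found,

$$\big(\gamma(v)-\langle a,v\rangle\big)+\tfrac14\|v-u\|^2\le C\tau .$$

Both terms on the left are nonnegative. For small $\kappa$ we obtain $\gamma(v)\ge\|v\|\ge1/2$. The corresponding point $w\in S'$ then satisfies

$$\langle a,w\rangle=\gamma(w)\frac{\langle a,v\rangle}{\gamma(v)}\ge1-C\tau .$$

As $a$ was arbitrary, $(1-C\tau)M\subset S'$. Since $\tau=\kappa\delta$ and $\delta\le1/\rho$, a small enough $\kappa$ gives $(1-C\tau)^{-1}\le1+\delta/2$. □

**THEOREM 3.** *Under (5), Procedure A uses $\tilde O(mW)$ calls and returns a polytope satisfying (6), provided all its estimates have the prescribed accuracy.*

*Proof.* There are $O(\log(1/\Delta))$ Steps, each with $O(\log(1/\Delta))$ applications of Lemma 6. Together with Lemma 4, this gives the count.

If the initialization returns the empty set, (6) is trivial. Otherwise (7) holds at termination. In the original coordinates $o\in S\subset K_{2\eta}\subset2B$, so

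$$K_0\subset S+\delta(S-o)\subset S+4\delta B\subset S+\Delta B.\qquad\square$$

## 5. FINITE ALGORITHM FOR PROBLEM (P) WITH NOISY DATA

Procedure A supplies all the polytopes required in Section 2. For $\eta>0$ write $\lambda(\eta)=r/(r+2\eta)$.

**MAIN ALGORITHM.**

*Initialization.* Set

$$\Delta=\theta/8,\qquad \eta_1=r\Delta/2,\qquad \eta_2=(r/2)\min\{\Delta,\varepsilon/2\}.$$

Obtain $Q$ by applying Procedure A to the single function $\theta-g$, with $H=R^n$ and $\eta=\Delta$.

Apply Procedure A to $h_1,\dots,h_m$, with $H=R^n$ and $\eta=\eta_1$. Multiply the output by $\lambda(\eta_1)$ to obtain $P$.

*Iterations.* Run the General scheme. Whenever $P_\alpha$ is needed, apply Procedure A to $h_1,\dots,h_m$, with $H=\{f=\alpha\}$ and $\eta=\eta_2$, and multiply the output by $\lambda(\eta_2)$.

*Proof of Theorem 1(a).* Condition (5) holds in every application of Procedure A. Suppose first that all estimates are accurate. Then (4) follows from (6).

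Put $F=\max\{\|x\|-1,h_1,\dots,h_m\}$, so that $F(0)\le-r$. If $F(x)\le2\eta$ and $\lambda=\lambda(\eta)$, then

$$F(\lambda x)\le2\eta\lambda-(1-\lambda)r=0,\qquad \|x-\lambda x\|=\frac{2\eta}r\|\lambda x\|\le\frac{2\eta}r .$$

Together with (6), this proves (2) and (3). By Theorem 2 the answer is correct.

By Theorem 3 with $k=n$, the construction of $P$ and $Q$ costs at most the first two terms of (1), up to the factors hidden in $\tilde O$. With $k=n-1$, each of the logarithmically many polytopes $P_\alpha$ costs

$$\tilde O\Big(m\theta^{-(n-2)/2}+\frac{m\sigma_h^2}{r^2}(\theta^{-2}+\varepsilon^{-2})\theta^{-(n-4)_+/2}\Big)=\tilde O(T).$$

It remains to account for inaccurate estimates. As long as all previous estimates are accurate, the number of scalar estimates requested is at most a known number $N_1\le(m/(r\varepsilon\theta))^C$. Give each estimate conditional failure probability $p/N_1$. The probability that a first failure occurs is then at most $p$.

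Abort the algorithm if it would exceed the bounds just proved on its iterations or calls, or if an operation is undefined. This can happen only after a failure, and it makes the bound on calls hold in every run. With zero noise no estimate fails. □

*Remark 1.* Suppose, as in [11], that exact projections onto $D$ are available, and normalize so that $rB\subset D\subset B$. Then (A2) is unnecessary. Take $m=1$, $h_1=\operatorname{dist}(\cdot,D)$ and $\sigma_h=0$. We used (A2) only to show that $\lambda x\in D$, and this now follows from $D+2\eta B\subset(1+2\eta/r)D$.

*Remark 2.* A noise level in $(0,\theta^{1/4})$ may be replaced by its upper bound $\theta^{1/4}$. The algorithm therefore applies at all noise levels, but in this intermediate range we do not claim that it is optimal.

## 6. EXAMPLES PROVING THE LOWER BOUND

The examples hide a small change of a constraint in one of many disjoint cones. They are compared by the change of measure argument familiar from bandit problems [2].

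Let $k\ge1$, $\delta\in[8\theta,1]$ and $\mu=8\theta/\delta$. Choose unit vectors $e_1,\dots,e_N\in R^k$ for which the cones

$$C_j=\{u:(1+\delta)\langle e_j,u\rangle>\|u\|\}$$

are disjoint. Their angular radius is $O(\sqrt\delta)$ and at most $\pi/3$. We can therefore arrange that $N\ge2$ and $N\gtrsim\delta^{-(k-1)/2}$. For $J\subset\{1,\dots,N\}$ define

$$\omega_J(u)=(1-\mu)\|u\|+\mu\max\Big\{\|u\|,\ \max_{j\in J}(1+\delta)\langle e_j,u\rangle\Big\}.$$

This function is convex and 2-Lipschitz, and

$$\omega_J(u)\ge(1+8\theta)\langle e_j,u\rangle\quad(j\in J),\qquad \omega_J(e_j/2)=\tfrac12\quad(j\notin J). \tag{10}$$

As its subgradient, use the gradient in the cones $C_j$ with $j\in J$, use $u/\|u\|$ at other nonzero points, and use 0 at the origin.

Adding $j$ to $J$ changes neither value nor subgradient outside $C_j$. In $C_j\cap5nB^k$, the value changes by $O(\mu\delta)$ and the subgradient by

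$$\mu\big\|(1+\delta)e_j-u/\|u\|\big\|\le\mu\sqrt{3\delta}.$$

Both changes are $O(\theta/\sqrt\delta)$.

Each example consists of feasible instances numbered $j=1,\dots,N$ and a reference instance numbered 0. A point *identifies* $j$ if $j$ is the unique maximizer of $l\mapsto\langle e_l,u\rangle$. We check that every $(\varepsilon,\theta)$-solution of instance $j$ identifies $j$.

**Example 1.** Let $k=n$ and $u=x$, with any fixed unit $c$. Instance $j$ has

$$h_i=r(2\|x\|-1),\qquad g=\tfrac12\big(\tfrac12+4\theta-\omega_{\{j\}}(x)\big).$$

The reference instance uses $\omega_\emptyset=\|\cdot\|$. The point $e_j/2$ is feasible. An $(\varepsilon,\theta)$-solution has $\omega_{\{j\}}(x)\ge\frac12+2\theta>\|x\|$. It therefore lies in $C_j$ and identifies $j$.

For the next two examples, choose $i(1),\dots,i(N)$ independently and uniformly from $\{1,\dots,m\}$, and put $J_i=\{l:i(l)=i\}$. The reference instance uses $J_i$ in place of $J_i\setminus\{j\}$.

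**Example 2.** Let $k=n$ and $u=x$, with any fixed unit $c$. Instance $j$ has

$$h_i=r\big(2\omega_{J_i\setminus\{j\}}(u)-1\big),\qquad g=\tfrac12-\max_l\langle e_l,u\rangle .$$

Again $e_j/2$ is feasible.

**Example 3.** Suppose $\varepsilon\le\theta$. Let $k=n-1$, $x=(u,t)$ and $f(x)=t$. Instance $j$ has

$$h_i=r\Big(\frac\varepsilon\theta\,\omega_{J_i\setminus\{j\}}(u)-2t-1\Big),\qquad g=\tfrac12-\max_l\langle e_l,u\rangle .$$

The point $(e_j/2,\ \varepsilon/(4\theta)-1/2)$ is feasible. So an $(\varepsilon,\theta)$-solution has $t\le\varepsilon/(4\theta)-1/2+\varepsilon$.

In Examples 2 and 3, an $(\varepsilon,\theta)$-solution therefore satisfies $\omega_{J_i\setminus\{j\}}(u)\le\frac12+2\theta$ for all $i$. By (10) and $\theta<1/8$,

$$\langle e_l,u\rangle\le\frac{1/2+2\theta}{1+8\theta}<\frac12-\theta\qquad(l\ne j).$$

Since $g\le\theta$ there, the solution identifies $j$. All three examples satisfy (A1) and (A2).

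*Proof of Theorem 1(b).* Add independent Gaussian noise of variance $\sigma^2$ to values, and of covariance $\sigma^2I/n$ to subgradients. In Example 1 put $m'=1$ and let the *relevant function* be $-g$. In the other examples put $m'=m$ and let it be $h_{i(j)}$.

A call has different laws in instances $j$ and 0 only if it concerns the relevant function and has $u\in C_j$. The Kullback–Leibler divergence between these laws is then $O(\chi)$, where, in the three examples respectively,

$$\frac1\chi=\frac{\delta\sigma_g^2}{\theta^2},\qquad \frac{\delta\sigma_h^2}{r^2\theta^2},\qquad \frac{\delta\sigma_h^2}{r^2\varepsilon^2}.$$

Stop the algorithm after $T'$ calls on the reference instance as well. Put $L=\lfloor16T'/N\rfloor$. Let $A_j$ be the event that more than $L$ calls have $u\in C_j$, or that the output identifies $j$. In any run at most $1+N/16$ of these events occur. Hence

$$\frac1N\sum_j\Pr\nolimits_0(A_j)\le\frac9{16},\qquad\text{whereas}\qquad \Pr\nolimits_j(A_j)\ge\frac23. \tag{11}$$

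The event $A_j$ is determined by the run interrupted just before the $(L+1)$st call in $C_j$ is answered. Let $L_j$ be the expected number, in instance $j$, of answered calls to the relevant function in $C_j$ during this interrupted run. Instance $j$ does not depend on $i(j)$. So the mean of $L_j$ over the random indices is at most $L/m'$.

Coupling the two runs until the first such call gives

$$\Pr\nolimits_j(A_j)-\Pr\nolimits_0(A_j)\le L_j .$$

When $\chi<\infty$, the chain rule for divergence and Pinsker's inequality also bound this difference by $C\sqrt{\chi L_j}$. Average both bounds over $j$ and the random indices, and use (11) and Jensen's inequality. We obtain $L\gtrsim m'(1+1/\chi)$, and therefore

$$T'\ge NL/16\gtrsim m'\,\delta^{-(k-1)/2}(1+1/\chi).$$

Example 2 with $\delta=8\theta$ gives the first term of (1). Now take $\delta=8\theta$ if $k\ge3$, and $\delta=1$ otherwise. Examples 1 and 2 give the two parts of the second term. Example 3 gives the third term when $\varepsilon\le\theta$. When $\varepsilon>\theta$, the third term is at most the second. □

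*Remark 3.* If calls return only values, the divergence in Example 1 is $O(\theta^2/\sigma_g^2)$. The same proof then gives $T'\gtrsim\sigma_g^2\theta^{-(n+3)/2}$. Subgradient observations are thus necessary for the noisy rate of Theorem 1(a).
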